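# The exact size–accuracy trade-off for conic relaxations of joint probabilistic constraints with elliptical rows

Claude

*Autonomous unpublished manuscript*

**Abstract** Cheng, Houda and Lisser approximate a joint probabilistic constraint with $K$ elliptical rows by second-order cone programs. We determine how far this approach can be taken in the worst case, for relaxations that do not depend on the objective. The probability level $p\in(1/2,1)$ is fixed and the deterministic constraints define a polytope. For independent normal rows, the best error factor in the standard deviations attainable at size roughly $K^L$ is $(1+o(1))\sqrt{\ln K/\ln L}$, as $K\ge L\to\infty$. Hence a fixed factor $\alpha>1$ costs size $\exp(K^{1/\alpha^2+o(1)})$. For independent normal, $t$ or Laplace rows, replacing $p$ by $p^{\kappa}$ with $\kappa=K^\beta$, $0<\beta<1$, costs size $\exp(K^{1-\beta+o(1)})$. These sizes omit a factor linear in the size of the polytope. The upper bounds are second-order cone programs. The lower bounds are unconditional, hold for all semidefinite programs, and use instances of dimension polynomial in $K$.

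**Keywords** Chance constrained programming · Elliptical distributions · Second-order cone programming · Semidefinite extension complexity

**Mathematics Subject Classification** 90C15 · 90C22 · 90C59

## 1 Introduction

We study the feasible set of a *linear chance-constrained problem*,

$$X(p)=\{x\in X\mid \mathbb P\{Tx\le h\}\ge p\}. \tag{1}$$

Here $X\subset\mathbb R^n$ is a nonempty polytope, and the $K$ rows of $T$ are elliptical with locations $\mu_k$ and scale matrices $\Sigma_k\succ0$. Let $N$ be $n$ plus the number of inequalities describing $X$.

Cheng, Houda and Lisser [5] enclose $X(p)$ in the feasible set of a second-order cone program (SOCP). They report small gaps on random instances with ten rows. We ask what accuracy a conic program of a given size can guarantee, however it is designed.

Accuracy is measured by perturbing the model. A convex set containing $X(p)$ has *scale factor* $\alpha\geq1$ if it lies in the closed convex hull of the feasible set obtained by replacing each $\Sigma_k$ by $\Sigma_k/\alpha^2$. For independent normal rows and fixed $p\in(1/2,1)$, the $K$ individual probabilistic constraints already give $\alpha=O(\sqrt{\ln K})$. We prove that the best factor that can be guaranteed at size $(K+1)^{L+1}(N+1)$ is

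$$\alpha=(1+o(1))\sqrt{\frac{\ln K}{\ln L}},\qquad K\ge L\to\infty. \tag{2}$$

An explicit SOCP attains (2), and no semidefinite program does better. Thus polynomial size improves on the individual constraints only by a constant factor, and $\alpha=2$ costs size $\exp(K^{1/4+o(1)})$. As in the tangent approximation of [5], a relaxation may depend on all the constraint data but not on the objective.

### 1.1 Survey of literature

Convexity of (1) for $p$ close to one was studied by Henrion and Strugarek [11], in [5], and recently by Zhang and Lisser [23]. The tangent approximation goes back to Cheng and Lisser [6]. Nemirovski and Shapiro [15] discuss the division of the admissible risk among the rows, and Xie, Ahmed and Jiang [21] show that optimizing this division is NP-hard in a distributionally robust model. Xie and Ahmed [20] give inapproximability and bicriteria results for covering problems. Deo and Murthy [7] analyze standard approximations as the risk tends to zero. These works do not bound the size of arbitrary conic formulations, and we know of no earlier result of the form (2).

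Size bounds rest on the factorization method of Yannakakis [22] and its conic version [9]. Lee, Raghavendra and Steurer [13] converted degree bounds into superpolynomial semidefinite bounds. Kothari, Meka and Raghavendra [12] obtained weakly exponential bounds for linear relaxations, and exponential semidefinite bounds appear in the recent preprint [8]. We need a version for large alphabets and prove it in Section 3.2. We claim no priority for exponential semidefinite bounds as such. Nor do we claim the idea of smoothing a factorization one coordinate at a time, which we believe also occurs in that recent line of work.

The exact exponent comes from the polytope in Section 3.3. It encodes an assignment to $t$ variables by activating only $t^{1+\varepsilon}$ rows, and it can still be decoded when $K^{1-\varepsilon}$ rows are active. It combines a Merkle-type hash tree with local distributions of Sherali–Adams type. Dispersers and hashing were used to create sparsity gaps by Umans [19] and Marx [14].

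Section 2 fixes the model and Section 3 builds the hard polytope. Section 4 contains the lower bound, the matching SOCP, and a comparison with [5].

## 2 Preliminaries

### 2.1 Relaxations of the feasible set

Fix $p\in(1/2,1)$ and an Archimedean generator $\psi$. Let the rows have a common standardized distribution function $\Psi$, continuous and strictly increasing on $\mathbb R$, with $\Psi(0)=1/2$. Put

$$\ell(\tau):=\frac{\psi(\Psi(\tau))}{\psi(p)},\qquad H(y):=\Psi^{-1}\big(\psi^{-1}(y\psi(p))\big),\quad 0<y\le1 .$$

Both functions are positive, continuous and strictly decreasing, and $\ell(H(y))=y$. For $\alpha,\kappa\ge1$ define

$$X(p;\alpha,\kappa):=\Big\{x\in X\ \Big|\ \exists\tau\in\mathbb R^K:\ \mu_k^Tx+\frac{\tau_k}{\alpha}\sqrt{x^T\Sigma_kx}\le h_k\ \ \forall k,\ \ \sum_k\ell(\tau_k)\le\kappa\Big\}.$$

A nonzero $x\in X$ belongs to this set exactly when

$$\sum_k\ell(\alpha g_k(x))\le\kappa,\qquad g_k(x):=\frac{h_k-\mu_k^Tx}{\sqrt{x^T\Sigma_kx}}. \tag{3}$$

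For independent rows we have $\psi=-\ln$. Then $X(p;\alpha,\kappa)$ is the set (1) with level $p^\kappa$ and scale matrices $\Sigma_k/\alpha^2$. For other generators, $X(p;1,1)$ is the deterministic reformulation in [5, Theorem 1], and our statements concern that reformulation. In all cases we write $X(p):=X(p;1,1)$.

**Definition 1** A convex set $R$ is an *$(\alpha,\kappa)$-relaxation* if $X(p)\subseteq R\subseteq\overline{\operatorname{conv}}\,X(p;\alpha,\kappa)$.

**Definition 2** A set $R$ has *size* at most $r$ if it is the projection onto $x$ of the solutions $(x,w)$ of some linear equations and one inequality $M(x,w)\succeq0$, where $M$ is an affine symmetric matrix of order $r$.

Variables and equations are free of charge. A linear inequality contributes one to the size, and a second-order cone contributes at most its dimension.

### 2.2 Facts about matrices

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $[q]=\{1,\dots,q\}$.

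**Proposition 1** ([9, 22]) *Let $R$ have size at most $r$. Let $x^a$ be points of $R$, and let $f_\xi$ be affine functions that are nonnegative on $R$. Then $f_\xi(x^a)=\operatorname{Tr}(P_aB_\xi)$ for some $P_a,B_\xi\succeq0$ of order at most $r+1$.*

*Proof.* Restrict $(x,w)$ to the affine hull of the solution set, and compress $M$ to its range at a relative interior point. Slater's condition now holds. By duality, $f_\xi(x)=\operatorname{Tr}(M(x,w)B)+\beta$ on this hull, with $B\succeq0$ and $\beta\ge0$. Take $B_\xi=B\oplus\beta$ and $P_a=M(x^a,w^a)\oplus1$, where $(x^a,w^a)$ is a solution. □

**Proposition 2** (Powers–Størmer [16]) *If $P,Q\succeq0$, then $\|P^{1/2}-Q^{1/2}\|_F^2\le\|P-Q\|_1$.*

**Proposition 3** ([18, Theorem 1.3]) *Let $Z$ be a sum of independent centered symmetric matrices of order $r$ with norms at most $\sigma_i$. Put $\sigma^2=\sum\sigma_i^2$. Then $\mathbb P\{\|Z\|\ge s\}\le2re^{-s^2/(8\sigma^2)}$. By integration, $\mathbb E\|Z\|^2\le8\sigma^2(1+\ln2r)$.*

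## 3 A polytope whose sparse points are hard to describe

Throughout this section $\gamma\in(0,1/10)$ is fixed.

### 3.1 A system of linear equations

For a large integer $t$, let $G$ be a vector space over $\mathbb F_2$ with $t^\gamma\le|G|<2t^\gamma\le t$. The characters of $G^t$ are $\chi_\omega(z)=(-1)^{\sum_i\langle\omega_i,z_i\rangle}$, $\omega\in G^t$. Let $|\omega|$ be the number of nonzero components of $\omega$. A function has *degree* at most $m$ if it is a combination of characters with $|\omega|\le m$.

Consider equations $\sum_{i\in I_e}z_i=\beta_e$, $e\in[J]$, where each $I_e\subset[t]$ has three elements. Let $F(z)$ be the fraction of equations satisfied by $z\in G^t$. The next lemma adapts the construction of Grigoriev [10] and Schoenebeck [17].

**Lemma 1** *Let $t$ be large and $m=\lfloor t^{1-7\gamma}/12\rfloor$. There are a system of equations and a function $\Delta:G^t\to\mathbb R$ such that*

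1. *$F\le6t^{-\gamma}$, and each index occurs in at most a fraction $18/t$ of the equations;*
2. *$|\Delta|\le2t^{4m}$, and $\mathbb E\Delta=\mathbb E[\Delta F]=1$ under the uniform distribution;*
3. *$\mathbb E[\Delta w^2]\ge0$ for every $w$ of degree at most $m$.*

*Proof.* Choose $J=\lceil t^{1+2\gamma}\rceil$ triples and right-hand sides uniformly and independently. A binomial variable with mean $\mu$ is at least $6\mu$ with probability at most $2^{-6\mu}$. So property 1 fails with probability at most $t^t2^{-3t^{1+\gamma}}+t2^{-18t^{2\gamma}}=o(1)$.

Let $s\le12m$ and $v=\lfloor5s/3\rfloor$. The probability that some $s$ triples cover at most $v$ indices is at most

$$\binom Js\binom tv\Big(\frac vt\Big)^{3s}\le\Big(\frac{eJ}{s}\Big)^se^{5s/3}\Big(\frac{5s}{3t}\Big)^{4s/3}\le\big(C_0t^{-\gamma/3}\big)^s,$$

where $C_0$ is an absolute constant. The sum over $s$ is $o(1)$. Fix a system that avoids all these events. Any $s\le12m$ of its triples then cover at least $2(5s/3)-3s=s/3$ indices exactly once.

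For $\zeta\in G^J$ define $(\partial\zeta)_i=\sum_{e:\,i\in I_e}\zeta_e$. We have shown that

$$|\zeta|\le12m\quad\Longrightarrow\quad|\zeta|\le3|\partial\zeta|. \tag{4}$$

If $|\omega|\le2m$ and $\omega=\partial\zeta$ with $|\zeta|\le6m$, then $\zeta$ is unique by (4). In this case put $\hat\Delta(\omega)=(-1)^{\sum_e\langle\zeta_e,\beta_e\rangle}$, and otherwise put $\hat\Delta(\omega)=0$. Let $\Delta=\sum_\omega\hat\Delta(\omega)\chi_\omega$.

Clearly $\mathbb E\Delta=1$ and $|\Delta|\le\sum_{s\le2m}(t|G|)^s\le2t^{4m}$. The indicator of equation $e$ is the average of $(-1)^{\langle\zeta_e,\beta_e\rangle}\chi_{\partial\zeta}$ over all $\zeta$ supported in $\{e\}$. Hence $\mathbb E[\Delta F]=1$.

For $|\omega|,|\omega'|\le m$, write $\omega\sim\omega'$ if $\hat\Delta(\omega+\omega')\ne0$. By (4), $\omega\sim\omega'\sim\omega''$ implies

$$\hat\Delta(\omega+\omega'')=\hat\Delta(\omega+\omega')\,\hat\Delta(\omega'+\omega'').$$

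So $\sim$ is an equivalence relation, and the matrix $(\hat\Delta(\omega+\omega'))$ is block diagonal with positive semidefinite blocks of rank one. This gives property 3. □

### 3.2 A lower bound on semidefinite factorizations

Let $A$ be a finite set. Inequality (5) below says that a matrix of moderate order depends little on a typical entry of a long random table. It is a first-level inequality of the kind proved in [2].

**Lemma 2** *Let $\xi$ be uniform on $G^A$, let $Q(\xi)\succeq0$ have order $r$, and let $\lambda\ge1$. For $z\in G$ let $V(z)$ be the block column $(\lambda^{-|\omega|}\chi_\omega(z)I_r)_{\omega\in G}$, where $|\omega|\in\{0,1\}$. There are matrices $Q'_a\succeq0$, $a\in A$, of order $r|G|$ such that*

$$\mathbb E[Q(\xi)\mid\xi(a)=z]=V(z)^TQ'_aV(z)\qquad\text{for all }a,z,$$

$$\mathbb E_a(\operatorname{Tr}Q'_a)^2\le\Big(1+\lambda^2\sqrt{32(1+\ln2r)/|A|}\Big)^2\,\mathbb E_\xi(\operatorname{Tr}Q)^2 .$$

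*Proof.* Denote the conditional expectation by $Q^a(z)$. Put $\bar Q=\mathbb EQ$ and $\delta_a=\mathbb E_z\|Q^a(z)-\bar Q\|_1$. Choose symmetric matrices $U_{a,z}$ of norm at most one with $\operatorname{Tr}[U_{a,z}(Q^a(z)-\bar Q)]=\|Q^a(z)-\bar Q\|_1$, and set

$$Z=\sum_a\delta_a\big(U_{a,\xi(a)}-\mathbb E_zU_{a,z}\big).$$

Then $\sum_a\delta_a^2=\mathbb E\operatorname{Tr}(QZ)\le\mathbb E[\|Z\|\operatorname{Tr}Q]$. The summands of $Z$ are independent and centered, with norms at most $2\delta_a$. The Cauchy–Schwarz inequality and Proposition 3 give

$$\sum_a\delta_a^2\le32(1+\ln2r)\,\mathbb E(\operatorname{Tr}Q)^2. \tag{5}$$

Fix $a$ and expand $Q^a(z)^{1/2}=\sum_{\omega\in G}W_\omega\chi_\omega(z)$. By Parseval's identity and Proposition 2,

$$\|W_0\|_F^2\le\operatorname{Tr}\bar Q,\qquad\sum_{\omega\ne0}\|W_\omega\|_F^2\le\mathbb E_z\|Q^a(z)^{1/2}-\bar Q^{1/2}\|_F^2\le\delta_a .$$

Let $W$ be the block row $(\lambda^{|\omega|}W_\omega)_\omega$ and put $Q'_a=W^TW$. Then $WV(z)=Q^a(z)^{1/2}$, which gives the identity. Also $\operatorname{Tr}Q'_a\le\operatorname{Tr}\bar Q+\lambda^2\delta_a$. The estimate follows from (5) and the triangle inequality in $L^2$. □

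For $a\in A^t$ and $\xi=(\xi_1,\dots,\xi_t)\in(G^A)^t$, write $\xi(a)=(\xi_1(a_1),\dots,\xi_t(a_t))$.

**Lemma 3** *Let $F$ and $m$ be as in Lemma 1, let $K\ge\max\{t,500\}$, and let $|A|\ge K^{24}$. Suppose that $P_a,B_\xi\succeq0$ have order $r$ and*

$$\tfrac12-F(\xi(a))=\operatorname{Tr}(P_aB_\xi)\qquad\text{for all }a,\xi .$$

*Then $r>K^m$.*

*Proof.* Assume $r\le K^m$. We first rescale the factors (compare [3]). Restrict all matrices to the range of $\sum_aP_a$. After a congruence, we may assume that the identity maximizes the determinant on $\operatorname{conv}\{P_a\}$. First-order optimality gives $\operatorname{Tr}P_a\le r$. Since the identity is a convex combination of the $P_a$, we also have $\operatorname{Tr}B_\xi\le1$.

Starting from $B_\xi$, apply Lemma 2 with $\lambda=K^5$ to $\xi_1,\dots,\xi_t$ in turn. In step $j$, the arguments $a_1,\dots,a_{j-1},\xi_{j+1},\dots,\xi_t$ are held fixed, and the resulting estimate is then averaged over them.

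All orders are at most $r|G|^t\le K^{2K}$, and $32(1+\ln(2K^{2K}))\le K^2$. Each step therefore multiplies the $L^2$ norm of the trace by at most $1+1/K$. After $t\le K$ steps we obtain some $a\in A^t$ and some $Q\succeq0$ with $\operatorname{Tr}Q\le e$ such that

$$\mathbb E[B_\xi\mid\xi(a)=z]=V_t(z)^TQV_t(z),\qquad V_t(z)=\big(\lambda^{-|\omega|}\chi_\omega(z)I\big)_{\omega\in G^t}.$$

Consequently $\frac12-F(z)=\|w(z)\|_F^2$, where $w(z)=Q^{1/2}V_t(z)P_a^{1/2}$. The Fourier coefficients of $w$ satisfy

$$\sum_\omega\lambda^{2|\omega|}\|\hat w_\omega\|_F^2\le\|P_a\|\operatorname{Tr}Q\le er .$$

Let $w'$ be the part of $w$ of degree at most $m$. Then $\mathbb E\|w-w'\|_F^2\le er\lambda^{-2m}$ and $\mathbb E\|w'\|_F^2\le\mathbb E\|w\|_F^2\le1$. Lemma 1, applied to each entry of $w'$, and the Cauchy–Schwarz inequality give

$$\frac12\le\mathbb E\big[\Delta\,(\|w'\|_F^2-\|w\|_F^2)\big]\le2t^{4m}\cdot2\sqrt{er}\,\lambda^{-m}\le4\sqrt{er}\,K^{-m}.$$

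Thus $r\ge K^{2m}/(64e)>K^m$, a contradiction. □

### 3.3 The hash tree

Fix an integer $b\ge2$. Put $D=6\lceil2b/\gamma\rceil$, $A=[q]^b$ and $\Lambda=\lfloor q^{1-\gamma}\rfloor$. We use a standard random expander.

**Lemma 4** *For large $q$ there are maps $\phi_1,\dots,\phi_D:A\to[q]$ with the following property. For every $W\subseteq A$ with $|W|\le\Lambda$, the set $\Gamma(W)=\{(s,\phi_s(a))\mid s\in[D],\,a\in W\}$ has at least $\frac56D|W|$ elements.*

*Proof.* Choose the maps at random. For $|W|=w$, reveal the $Dw$ pairs one at a time. Each repeats an earlier pair with conditional probability at most $w/q\le q^{-\gamma}$. So $W$ violates the claim with probability at most $2^{Dw}q^{-\gamma Dw/6}\le2^{Dw}q^{-2bw}$. There are at most $q^{bw}$ such sets, and $\sum_{w\ge1}(2^Dq^{-b})^w<1$ for large $q$. □

Take the complete $b$-ary tree with $t=b^d$ leaves. The leaves have level $0$ and the root has level $d$. For a non-root node $v$, let $v^+$ be its parent. If $v$ is the $i$-th child of $v^+$, write $a[v]$ for the $i$-th entry of $a\in A$.

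The polytope $X$ has two kinds of variables.

- For each level $j\le d$, each $\sigma\in[D]^j$, and each set $I$ of one to three nodes of level $j$, there is a probability vector $\pi_I^\sigma$ on $A^I$.
- For each node $v$ of level $j<d$, each $\sigma\in[D]^j$, and each $(s,i)\in[D]\times[q]$, there is a number $u(v,\sigma,s,i)$.

We abbreviate $\pi^\sigma_{\{v\}}$ to $\pi_v^\sigma$, and we omit $\sigma$ at level $0$. At every level $j<d$ we impose the following linear equations, for all $I,v,\sigma,s,i$.

**(X1)** The marginal of $\pi_I^\sigma$ at $v\in I$ is $\pi_v^\sigma$.

**(X2)** The law of $(\phi_s(a_v))_{v\in I}$ under $\pi_I^\sigma$ equals the law of $(a_{v^+}[v])_{v\in I}$ under $\pi_{I^+}^{\sigma s}$. Here $I^+=\{v^+\mid v\in I\}$, and $\sigma s$ is $\sigma$ followed by $s$.

**(X3)** $u(v,\sigma,s,i)=\pi_v^\sigma(\phi_s^{-1}(i))$.

All coordinates lie in $[0,1]$. The number of $u$-coordinates is $L_0q$, where

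$$L_0=\sum_{j=0}^{d-1}b^{d-j}D^{j+1}\le2bD^d. \tag{6}$$

Every labeling $a\in A^t$ of the leaves extends up the tree by the rule $a_{v^+}^{\sigma s}[v]=\phi_s(a_v^\sigma)$. Point masses at these labels define a point $x^a\in X$. Exactly $L_0$ of its $u$-coordinates equal one, and the others vanish.

Identify the leaves with the indices in Lemma 1. For $\xi\in(G^A)^t$, let $S_e^\xi\subseteq A^{I_e}$ consist of the labels with $\sum_{i\in I_e}\xi_i(a_i)=\beta_e$. Define an objective by

$$c_\xi^Tx=\frac1J\sum_e\pi_{I_e}(S_e^\xi),\qquad\text{so that}\qquad c_\xi^Tx^a=F(\xi(a)). \tag{7}$$

**Lemma 5** *Let $\rho=t^{-\gamma}/(3d|A|)$. Suppose that $x\in X$ has at most $t^{1-\gamma}\Lambda$ of its $u$-coordinates greater than or equal to $\rho$. Then $c_\xi^Tx\le25\cdot2^dt^{-\gamma}$ for every $\xi$.*

*Proof.* We decode $x$ into a random labeling of all the leaves, and compare this labeling with each $\pi_{I_e}$.

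*Decoding.* For a non-root node $v$ put $W_v^\sigma=\{a\mid\pi_v^\sigma(a)\ge\rho\}$. Call $(v,\sigma)$ *crowded* if $|W_v^\sigma|>\Lambda$. By (X3) and Lemma 4, a crowded pair has at least $\frac56D\Lambda\ge\Lambda$ coordinates $u(v,\sigma,\cdot,\cdot)\ge\rho$. Hence there are at most $t^{1-\gamma}$ crowded pairs.

For every other pair, Lemma 4 and Hall's theorem give pairwise disjoint sets $\Gamma_{v,a}^\sigma\subseteq\Gamma(\{a\})$, $a\in W_v^\sigma$, each with $5D/6$ elements. Choose a map $\operatorname{dec}_v^\sigma:[D]\times[q]\to A$ that sends $\Gamma_{v,a}^\sigma$ to $a$. For crowded pairs choose this map arbitrarily.

Draw $s_1,\dots,s_d\in[D]$ uniformly and independently, and write $\sigma_j=(s_1,\dots,s_j)$. Draw the root label from $\pi_{\rm root}^{\sigma_d}$. Going down the tree, give a node $v$ of level $j$ the label

$$\hat a_v=\operatorname{dec}_v^{\sigma_j}\big(s_{j+1},\hat a_{v^+}[v]\big).$$

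Let $\hat a\in A^t$ be the resulting labeling of the leaves.

*Coupling.* Fix an equation $e$, and let $I^j$ be the set of ancestors of $I_e$ at level $j$. Draw $Z_0$ from $\pi_{I_e}$. Given the past, draw $s_{j+1}$ uniformly. Then draw $Z_{j+1}$ from $\pi_{I^{j+1}}^{\sigma_{j+1}}$ conditioned on

$$Z_{j+1}(v^+)[v]=\phi_{s_{j+1}}(Z_j(v)),\qquad v\in I^j .$$

By (X2) and induction, this is almost surely well defined, and $Z_j$ has conditional law $\pi_{I^j}^{\sigma_j}$ given $\sigma_j$. In particular, decoding from $(\sigma_d,Z_d)$ produces $\hat a$ with the law described above, which does not depend on $e$.

Say that step $j<d$ *fails* if there is a node $v\in I^j$ such that $(v,\sigma_j)$ is not crowded, the label $a=Z_j(v)$ lies in $W_v^{\sigma_j}$, and $(s_{j+1},\phi_{s_{j+1}}(a))\notin\Gamma_{v,a}^{\sigma_j}$. Given the past, this has probability at most $3\cdot\frac16$. So, given $Z_0$, no step fails with probability at least $2^{-d}$.

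There are two further bad events. The first is that $Z_j(v)\notin W_v^{\sigma_j}$ for some $j<d$ and $v\in I^j$. By (X1), its probability is at most $3d\rho|A|=t^{-\gamma}$. The second is that some $(v,\sigma_j)$ with $v\in I^j$ is crowded. Call its probability $\epsilon_e$.

If neither event occurs and no step fails, downward induction gives $\hat a_{I_e}=Z_0$. Therefore

$$\mathbb P\{\hat a_{I_e}\in S_e^\xi\}\ge2^{-d}\pi_{I_e}(S_e^\xi)-t^{-\gamma}-\epsilon_e. \tag{8}$$

*Averaging.* A node of level $j$ lies in $I^j$ for at most a fraction $18b^j/t$ of the equations, and a given $\sigma\in[D]^j$ has probability $D^{-j}\le b^{-j}$. Each crowded pair thus contributes at most $18/t$ to the average of $\epsilon_e$. This average is therefore at most $18t^{-\gamma}$. The left side of (8) averages to $\mathbb EF(\xi(\hat a))\le6t^{-\gamma}$. Hence $2^{-d}c_\xi^Tx\le25t^{-\gamma}$. □

## 4 Size of conic relaxations – main result

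### 4.1 Lower bound

**Theorem 1** *For every $\eta\in(0,1/2)$ there is a constant $C$ with the following property. For every integer $K$ and real $L$ with $C\le L\le K^{1-\eta}$, there is an instance with $K$ rows, $X\subseteq[0,1]^n$ and $N\le K^C$, for which every $(\alpha,\kappa)$-relaxation with*

$$\kappa\le K^{1-\eta}\,\ell\big(\alpha H(1/L)\big) \tag{9}$$

*has size greater than $K^{L^{1-\eta}}$.*

*More precisely, for every $R\supseteq X(p)$ of size at most $K^{L^{1-\eta}}$ there is $c\ge0$ such that $\sup_Rc^Tx>1/2$, while $c^Tx\le\eta$ on every set $X(p;\alpha,\kappa)$ satisfying (9).*

*Proof.* *Parameters.* Let $\gamma=\eta/10$. Fix $b$ so large that $b^{\gamma/2}\ge2$, $D\le b^{1+\gamma}$ and $b\eta\ge24$. Let $t=b^d$ be the largest power of $b$ not exceeding $L^{1-\gamma}$, and let $q=\lceil K/L\rceil\ge K^\eta$. If $C$ is large, Lemmas 1 and 4 apply, and we have

$$L_0\le2bt^{1+\gamma}\le L/3,\qquad L_0q\le K,\qquad|A|\ge K^{24},\qquad m\ge L^{1-\eta}+1,$$

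$$t^{1-\gamma}\Lambda\ge\frac{K^{1-2\gamma}}{2b}\ge K^{1-\eta},\qquad25\cdot2^dt^{-\gamma}\le25t^{-\gamma/2}\le\eta. \tag{10}$$

Take the polytope of Section 3.3. Add $u$-coordinates fixed at zero until there are exactly $K$ of them, and list them first, as $u_1,\dots,u_K$. There are at most $(d+1)t^3D^d$ probability vectors. Each has at most $q^{3b}$ entries and gives rise to $O(Dq^{3b})$ constraints. Hence $N\le K^C$ for a suitable $C$.

*Random rows.* Put $\underline\tau=H(1/(2L_0))$ and $\bar\tau=H(1/L)$, so that $0<\underline\tau<\bar\tau$. With $e_k$ the $k$-th unit vector, define

$$\mu_k=-\underline\tau e_k,\qquad h_k=h_0:=\rho(\bar\tau-\underline\tau),\qquad\Sigma_k=e_ke_k^T+\delta^2I,\qquad\delta=\frac{h_0}{\sqrt n\,H(1/(2K))}.$$

Since $0\notin X$, we may use (3), with

$$g_k(x)=\frac{h_0+\underline\tau u_k}{\sqrt{u_k^2+\delta^2\|x\|^2}}\ \ge\ \frac{h_0+\underline\tau u_k}{\delta\sqrt n+u_k}.$$

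We have $h_0/(\delta\sqrt n)=H(1/(2K))\ge\underline\tau$. So $g_k(x)\ge\underline\tau$ always, and $g_k(x)\ge H(1/(2K))$ when $u_k=0$. It follows that

$$\sum_k\ell(g_k(x^a))\le\frac{L_0}{2L_0}+\frac K{2K}=1 .$$

Thus every $x^a$ lies in $X(p)$.

On the other hand, $u_k\ge\rho$ implies $g_k(x)\le\underline\tau+h_0/\rho=\bar\tau$. By (3) and (9), a point of $X(p;\alpha,\kappa)$ has at most $K^{1-\eta}$ such coordinates. Lemma 5 and (10) now give $c_\xi^Tx\le\eta$ on $X(p;\alpha,\kappa)$, for every $\xi$.

*Size.* Let $R\supseteq X(p)$ have size $r\le K^{L^{1-\eta}}$, and suppose that $c_\xi^Tx\le1/2$ on $R$ for every $\xi$. By Proposition 1 and (7), the matrix $\frac12-F(\xi(a))$ has a semidefinite factorization of order at most $r+1\le K^m$. This contradicts Lemma 3. □

### 4.2 Upper bound: rounding the risk allocation

Let $L$ be a positive integer. For $j\in\mathbb Z_+^K$ with $\sum_kj_k\le L$, put $y_k^j=\min\{1,(j_k+1)/L\}$. Define

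$$X_j=\Big\{x\in X\ \Big|\ \mu_k^Tx+H(y_k^j)\sqrt{x^T\Sigma_kx}\le h_k\ \ \forall k\Big\},\qquad R_L=\operatorname{conv}\bigcup_jX_j .$$

**Theorem 2** *For every instance, $R_L$ is a $(1,1+K/L)$-relaxation. It is described by an SOCP of size at most $(K+1)^{L+1}(N+1)$.*

*Proof.* Let $\tau$ certify that $x\in X(p)$, and take $j_k=\lfloor L\ell(\tau_k)\rfloor$. Then $y_k^j\ge\ell(\tau_k)$, so $H(y_k^j)\le\tau_k$ and $x\in X_j$. Conversely, $\sum_ky_k^j\le1+K/L$, so $X_j\subseteq X(p;1,1+K/L)$.

Write $X=\{x\mid Ex\le f\}$. We use the disjunctive formulation of [1, 4]:

$$x=\sum_jx^j,\quad\sum_j\lambda_j=1,\quad\lambda_j\ge0,\quad Ex^j\le\lambda_jf,\quad\mu_k^Tx^j+H(y_k^j)\|\Sigma_k^{1/2}x^j\|\le\lambda_jh_k .$$

Since $X$ is bounded, $\lambda_j=0$ forces $x^j=0$. The system therefore describes $R_L$. There are at most $(K+1)^L$ vectors $j$, and each contributes at most $(K+1)(N+1)$ to the size. □

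**Corollary 1** *Fix $\beta\in(0,1)$ and $\varepsilon>0$, and let $K$ be large. Every instance has an SOCP $(1,K^\beta)$-relaxation of size at most $N\exp(K^{1-\beta+\varepsilon})$. For some instance with $N\le K^{O(1)}$, every $(1,K^\beta)$-relaxation has size at least $\exp(K^{1-\beta-\varepsilon})$. The exponent in the bound on $N$ depends only on $\beta$ and $\varepsilon$.*

*Proof.* Use Theorem 2 with $L=\lceil2K^{1-\beta}\rceil$. Use Theorem 1 with small $\eta$ and $L=K^{1-\beta-\eta}$. For $\alpha=1$, the right side of (9) is then $K^\beta$. □

### 4.3 Special case: normal and Laplace rows

Assume now that there are $c_0,\nu>0$ with

$$-\ln\ell(\tau)\sim c_0\tau^\nu\qquad(\tau\to\infty). \tag{11}$$

Then $H(y)\sim(c_0^{-1}\ln(1/y))^{1/\nu}$ as $y\to0$. Each generator listed in [5] (product, Gumbel–Hougaard, Frank, Clayton, Joe) has $\psi(1-s)$ asymptotic to a multiple of a positive power of $s$ as $s\downarrow 0$. For all of them, (11) holds with $\nu=2$ for normal rows and with $\nu=1$ for Laplace rows.

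**Theorem 3** *Assume (11) and let $\varepsilon\in(0,1)$. There is a constant $C$ such that the following hold for all integers $K\ge L\ge C$, where $\alpha^*=(\ln K/\ln L)^{1/\nu}$.*

1. *For every instance, $R_L$ is a $((1+\varepsilon)\alpha^*,1)$-relaxation.*
2. *If $1\le\alpha\le(1-\varepsilon)\alpha^*$, then some instance with $K$ rows and $N\le K^C$ has no $(\alpha,1)$-relaxation of size at most $(K+1)^{L+1}(N+1)$.*

*Proof.* 1. Define

$$\theta(y)=\sup_{\tau\ge H(y)}\frac{\ell((1+\varepsilon/2)\tau)}{\ell(\tau)} .$$

The ratio is continuous and less than one for $\tau\ge H(1)>0$, and it tends to zero by (11). Hence $\theta(1)<1$, and $\theta(y)\to0$ as $y\to0$.

For $x\in X_j$ take $\tau_k=(1+\varepsilon)\alpha^*H(y_k^j)$. We must show that $\sum_k\ell(\tau_k)\le1$. For large $L$, split the rows into three groups.

- If $j_k=0$, then $\tau_k\ge(1+\varepsilon/2)H(1/K)$ by the asymptotics of $H$. These rows contribute at most $\theta(1/K)$ in total.
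- The rows with $1\le j_k\le\sqrt L$ have $y_k^j\le2/\sqrt L$, and their $y_k^j$ sum to at most $2$. They contribute at most $2\theta(2/\sqrt L)$.
- For the remaining rows, the $y_k^j$ sum to at most $1+1/\sqrt L$. They contribute at most $(1+1/\sqrt L)\theta(1)$.

The sum of the three bounds tends to $\theta(1)<1$ as $L\to\infty$, uniformly in $K\ge L$.

2. The hypothesis forces $L\le K^{(1-\varepsilon)^\nu}$. Choose $\eta\in(0,1/2)$ with $(1+2\eta)(1-\varepsilon)^\nu<1-\eta$, and put $L'=L^{1+2\eta}\le K^{1-\eta}$. For large $L$,

$$\alpha H(1/L')\le(1+o(1))(1-\varepsilon)\big(c_0^{-1}(1+2\eta)\ln K\big)^{1/\nu}\le H(K^{\eta-1}).$$

So (9) holds for $L'$ with $\kappa=1$. Theorem 1 gives the size bound $K^{L^{(1+2\eta)(1-\eta)}}$. We have $(1+2\eta)(1-\eta)>1$, and $N$ is at most a fixed power of $K$. The bound therefore exceeds $(K+1)^{L+1}(N+1)$ for large $L$. □

**Corollary 2** *Consider independent normal rows and a fixed $\alpha>1$. For every $\varepsilon>0$ and large $K$, every instance has an SOCP $(\alpha,1)$-relaxation of size at most $N\exp(K^{1/\alpha^2+\varepsilon})$. Some instance with $N\le K^{O(1)}$ requires size at least $\exp(K^{1/\alpha^2-\varepsilon})$. Moreover, every family of relaxations of size polynomial in $K$ and $N$ has worst-case scale factor $\Omega(\sqrt{\ln K})$.*

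*Proof.* We may assume that $\varepsilon$ is small. Apply Theorem 3, with a sufficiently small tolerance, to $L=\lceil K^{1/\alpha^2\pm\varepsilon/2}\rceil$. For the last claim take $L$ to be a large constant, and note that the exponent $C$ does not depend on $L$. □

*Remark 1* The lower bounds also apply to conservative approximations. Suppose that a convex subset of the feasible set contains every point that remains feasible when each $\Sigma_k$ is replaced by $\alpha^2\Sigma_k$. Then it is an $(\alpha,1)$-relaxation of the latter instance.

### 4.4 Comparison with the tangent approximation

The individual probabilistic constraints form an $(\alpha,1)$-relaxation with $\alpha=H(1/K)/H(1)$. For independent normal rows this is asymptotic to $\sqrt{2\ln K}/H(1)$. The next example shows that the relaxation (33) of [5] has no better worst case, for any choice of tangent points made in advance.

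*Example 1* Let $a_{kj}+b_{kj}y$ be finitely many tangents to the convex function $H$. The relaxation in question is

$$x\in X,\quad\mu_k^Tx+\|\Sigma_k^{1/2}z^k\|\le h_k,\quad z^k\ge a_{kj}x+b_{kj}w^k,\quad\sum_kw^k=x,\quad w^k,z^k\ge0 .$$

Take independent normal rows with $n=K$, $X=[0,1/H(1)]^K$, $\mu_k=0$, $h_k=1$ and $\Sigma_k=e_ke_k^T+\delta^2I$. Let $0<s<1/H(1)$ and $\bar a=\max a_{kj}$. For small $\delta$, the point $x=(s,\dots,s)$ is feasible in the relaxation, with

$$w^k=se_k,\qquad z^k=s\Big(H(1)e_k+\bar a\sum_{i\ne k}e_i\Big).$$

Now let $\tau$ certify that $x\in X(p;\alpha,1)$. Then $\tau_k\ge H(1)$ and $x_k\le\alpha/\tau_k$. At most $K/\ln K$ rows have $\ell(\tau_k)>\ln K/K$. Hence

$$\frac1K\sum_kx_k\le\frac{\alpha}{H(\ln K/K)}+\frac{\alpha}{H(1)\ln K}=(1+o(1))\frac{\alpha}{\sqrt{2\ln K}} .$$

Letting $s\uparrow1/H(1)$ shows that the worst-case scale factor is at least $(1-o(1))\sqrt{2\ln K}/H(1)$.

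## 5 Conclusion

For independent normal rows, the worst-case scale factor of the tangent approximation can be reduced by any constant factor at polynomial size, but its order cannot be reduced. A fixed factor $\alpha>1$ costs size $\exp(K^{1/\alpha^2+o(1)})$, up to a factor $N$. Second-order cones attain this exponent, and general semidefinite constraints do not lower it.

The lower bounds do not cover procedures that adapt to the objective, such as the sequential method of [5]. The hard instances have polynomially more variables than rows, and the theorems say nothing about instances for which $p$ exceeds the convexity threshold of [5]. We leave open whether the same exponent is necessary when $N=O(K)$.
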